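# One Forecaster Is Computationally Optimal for Every Loss: The Exact Limits of Oracle Efficient Omniprediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A squared-error regression oracle for a class $\mathcal F$ can be turned into one stream of forecasts that has no regret to $\mathcal F$ under every convex Lipschitz loss. We determine exactly what the oracle is worth for all other Lipschitz losses. To each loss $\ell$ we attach an explicit curve $\Gamma_\ell$. We give a single oracle efficient forecaster whose average loss is at most $\Gamma_\ell(\mathrm{OPT}_\ell)$, simultaneously for all $\ell$, up to errors that are $\tilde O(T^{-1/2})$ when the oracle has logarithmic regret.

Our main result is that this guarantee cannot be improved for any loss or any value of $\mathrm{OPT}$, even by an improper learner designed for that loss alone. We prove this in three models:

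- unconditionally, for black-box reductions, even with an exact least-squares oracle;
- under Learning with Errors, for all polynomial-time algorithms at all polynomial horizons;
- under a planted biclique conjecture, for linear predictors of $\ell_1$ norm $B$, at horizons between $B^{2+\gamma}$ and $B^{4-\gamma}$.

In particular, no-regret learning for a loss reduces to regression if and only if replacing the loss by its convex envelope leaves its Bayes risk unchanged.

## 1 Introduction

**Omniprediction from regression.** An omnipredictor [GKRSW22] publishes probabilities that many decision makers can use at once. Each one best responds to the forecast, and does as well as the best model in a class $\mathcal F$ for her own loss. Garg, Jung, Reingold and Roth [GJRR24] showed how to achieve this against an adversary, for all convex Lipschitz losses, using only an online squared-error regression algorithm for $\mathcal F$. They asked whether an oracle efficient algorithm can attain the rate $T^{-1/2}$.

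**The role of convexity.** Many decision problems are not convex. Examples include bounded classification losses and the squared error of a neuron. Known omnipredictors for such losses assume learners for nonlinear transformations of $\mathcal F$ [GHKRW23, OKK25]. For linear $\mathcal F$ this means learning halfspaces agnostically, so the computational appeal of the reduction is lost.

This leaves a basic question. If we can do regression over $\mathcal F$, how well can we do on an arbitrary loss? In particular, does a decision maker lose anything by using a shared forecast instead of the best efficient algorithm for her own problem?

### 1.1 Our Results and Techniques

**One curve for each loss.** Let $H(p)$ be the least expected loss when the label is $\mathrm{Ber}(p)$. Let $\breve H(p)$ be the same quantity after $\ell(0,\cdot)$ and $\ell(1,\cdot)$ are replaced by their convex envelopes. Define
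$$\Gamma_\ell(c)=\max\big\{\mathbb E\,H(\mathbf p)\ :\ \mathbb E\,\breve H(\mathbf p)\le c\big\},$$
where $\mathbf p$ ranges over random variables in $[0,1]$.

**Theorem 1.1** (Informal, see Theorem 4.1). *Given an online regression oracle with regret $R$, one efficient forecaster has average loss at most $\Gamma_\ell(\mathrm{OPT}_\ell+\varepsilon)+\varepsilon$ for every Lipschitz loss $\ell$, where $\varepsilon=O\big(\sqrt{(R+\log T)/T}\big)$.*

If $\breve H=H$, then $\Gamma_\ell(c)\le c$. So for convex losses we obtain the rate sought in [GJRR24], up to logarithms, from regression over $\mathcal F$ itself.

**The curve is optimal everywhere.** The next three theorems hold for every Lipschitz loss $\ell$ and every feasible $c$. Each gives instances with $\mathrm{OPT}_\ell\le c+o(1)$ on which the learner's loss is at least $\Gamma_\ell(c)-o(1)$.

**Theorem 1.2** (Informal, see Theorem 5.1). *No learner making polynomially many oracle calls beats $\Gamma_\ell$, even with both an exact least-squares oracle and an online oracle of polylogarithmic regret.*

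**Theorem 1.3** (Informal, see Theorem 5.2). *Assume Learning with Errors (LWE). For any prescribed inverse-polynomial accuracy, there is a class that admits polynomial-time online regression to that accuracy, but on which no polynomial-time learner beats $\Gamma_\ell$ at any polynomial horizon.*

**Theorem 1.4** (Informal, see Corollary 4.2 and Theorem 5.3). *Assume the partite planted biclique conjecture. For linear predictors of $\ell_1$ norm at most $B$, and $B^{2+\gamma}\le T\le B^{4-\gamma}$, the best polynomial-time guarantee is $\Gamma_\ell$. An inefficient learner attains $\mathrm{OPT}_\ell$ throughout this range.*

All three proofs start from a benchmark that is informative about the label but uncorrelated with it. The difficulty is to hide this benchmark while keeping regression easy on *every* sequence, including sequences chosen by someone who knows the benchmark.

For Theorem 1.3, we write the benchmark as a martingale with many small steps. Each step is linear in a hidden feature map, and that map is locked under the step's own coefficient vector. Residuals that correlate with a step reveal its coefficients and open the lock, which makes regression easy. The true labels open no lock.

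### 1.2 Additional Related Work

Multicalibration is due to [HKRR18]. Gopalan et al. [GKRSW22] derived convex omniprediction from it by Jensen's inequality, and observed that the implication can fail for a non-convex loss. Our upper bound applies the same idea to convex envelopes.

Okoroafor, Kleinberg and Kim [OKK25] obtained $\tilde O(\sqrt T)$ regret using threshold tests on the forecast, which we also use. They need an oracle for $\mathrm{ReLU}\circ\mathcal F$ for convex losses, and for thresholds of $\mathcal F$ for Lipschitz losses. For linear $\mathcal F$ and convex losses, Luo, Senapati and Sharan [LSS25] improved the $T^{7/8}$ swap regret of [GJRR24] to $T^{2/3}$. Recent work gives refined rates for proper losses and finite classes [Oko26, LLR26]. Our forecaster combines defensive forecasting [VTS05] with Foster's randomization between adjacent forecasts [Fos99]. See [FP26] for a general reduction from multicalibration to online learning.

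Limits of particular convex methods for margin classification appear in [BLSS12, DLS14], and limits of optimization oracles in online learning appear in [HK16]. We know of no earlier result that identifies the optimal guarantee for every loss. The form of our result is modeled on Raghavendra's theorem that one relaxation is optimal for every constraint satisfaction problem [Rag08]. Section 5.3 uses lockable obfuscation [GKW17, WZ17], which [WZ17] also applied to error correction. Section 5.4 uses the Gaussianization and rotation techniques of [MW15, BB20].

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal L$ be the set of losses $\ell:\{0,1\}\times[-1,1]\to[0,1]$ that are 1-Lipschitz in the action. Every Lipschitz loss can be rescaled into $\mathcal L$, and our statements rescale with it. Write
$$\ell_p=(1-p)\ell(0,\cdot)+p\,\ell(1,\cdot),\qquad \Delta\ell=\ell(1,\cdot)-\ell(0,\cdot),\qquad H(p)=\min_a\ell_p(a).$$
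Let $k^\ell(p)$ be any minimizer of $\ell_p$. We have
$$\ell(y,a)=\ell_p(a)+(y-p)\Delta\ell(a).\tag{1}$$

We use two standard facts.

**Fact 2.1** [CL06]. *For squared error on $[0,1]$, exponential weights has regret at most $2\ln(1/\pi)$ to an expert of prior weight $\pi$.*

**Fact 2.2** [Ver18, Theorem 4.4.5]. *There is an absolute constant $C_0$ such that an $n\times n$ matrix with independent mean-zero entries in $[-2,2]$ has operator norm at most $C_0(\sqrt n+u)$ with probability at least $1-2e^{-u^2}$.*

### 2.2 Setting

Fix a class $\mathcal F$ of functions $\mathcal X\to[-1,1]$. In round $t\in[T]$, the forecaster sees $x_t$, draws $p_t\in\mathcal P=\{0,\frac1T,\dots,1\}$, and then sees $y_t\in\{0,1\}$. The adversary may use the history and the distribution of $p_t$, but not the draw. Put
$$\mathrm{Loss}_\ell=\frac1T\sum_t\ell(y_t,k^\ell(p_t)),\qquad \mathrm{OPT}_\ell=\inf_{f\in\mathcal F}\frac1T\sum_t\ell(y_t,f(x_t)).$$
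Our lower bounds apply to any *learner*, which knows $\ell$ and chooses actions directly.

### 2.3 Regression Oracles

As in [GJRR24], regression is over affine images $\beta+\alpha f$ of functions $f\in\mathcal F$.

**Definition 2.1.** An *online oracle with regret $R$* is a deterministic online algorithm with labels and predictions in $[0,1]$ and the following guarantee. On every sequence of at most $T$ examples, its total squared error is at most $R$ more than that of any $[0,1]$-valued $\beta+\alpha f$ with $f\in\mathcal F$ and $|\alpha|,|\beta|\le1$.

An *exact batch oracle* takes a nonnegatively weighted dataset with real labels. It returns a function $\beta+\alpha f$, with $f\in\mathcal F$ and $\alpha,\beta\in\mathbb R$, of least squared error.

### 2.4 The Envelope Curve

The convex envelope of $\ell$ is
$$\breve\ell(y,m)=\min\{\mathbb E_{a\sim\nu}\,\ell(y,a):\ \nu\text{ is a law on }[-1,1]\text{ with mean }m\}.$$
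The minimum is attained by a law on at most two points, and $\breve\ell$ is a convex member of $\mathcal L$. Let $\breve H(p)=\min_m\breve\ell_p(m)$.

For $c\ge\min\ell$, define $\Gamma_\ell(c)$ as in Section 1.1. It is nondecreasing, and right-continuous by compactness. Call $\ell$ *convexifiable* if $\breve H=H$. In that case $\Gamma_\ell(c)\le c$ for all $c$. If instead $\breve H(p)<H(p)$, then $\Gamma_\ell(c)>c$ at $c=\breve H(p)$.

Here are some examples, before rescaling.

1. Convex losses are convexifiable. So is $\omega(a)-ya$ for any Lipschitz $\omega$, since taking envelopes commutes with adding linear functions.
2. The ramp loss with margin $\gamma$ is $(\gamma-(2y-1)a)/(2\gamma)$ clipped to $[0,1]$. Its envelope is $(\gamma-(2y-1)a)_+/(1+\gamma)$. Hence $\breve H=\frac{2\gamma}{1+\gamma}H$ and $\Gamma_\ell(c)=\min\{\frac12,\frac{1+\gamma}{2\gamma}c\}$. This expression appears in [BLSS12] as a lower bound for convex surrogates.
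3. For $\ell(y,a)=\big|y-|a|\big|$, we have $\breve H=0$ and $\Gamma_\ell(0)=\frac12$. A perfect benchmark gives no advantage over guessing.

## 3 Oracle-efficient Threshold Multicalibration

In this section we obtain a weak form of multicalibration at a square-root rate. Section 4 shows that it suffices.

**Definition 3.1.** A transcript is *$\varepsilon$-threshold multicalibrated* for $g$ if
$$\Big|\sum_t\mathbf 1[p_t\ge\theta]\,g(x_t)(y_t-p_t)\Big|\le\varepsilon T\qquad\text{for all }\theta\in\mathcal P.$$

We run one copy of the oracle for each threshold, and treat its prediction as a bet against the forecast.

**Algorithm 1.** Start with wealth $W_\theta=1$ for each $\theta\in\mathcal P$. In round $t$:

1. Write the prediction of copy $\theta$ on $x_t$ as $\frac12+u_{\theta,t}$. Let $\Phi(p)=\sum_{\theta\le p}W_\theta u_{\theta,t}$.
2. If $\Phi(0)\le0$, forecast $0$. Otherwise, if $\Phi(1)\ge0$, forecast $1$. Otherwise, find $p$ with $\Phi(p)>0\ge\Phi(p+\frac1T)$, and randomize between these two points so that $\mathbb E\,\Phi(p_t)=0$.
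3. Let $z_{\theta,t}=\mathbf 1[p_t\ge\theta](y_t-p_t)$. Give copy $\theta$ the label $(1+z_{\theta,t})/2$, and multiply $W_\theta$ by $1+u_{\theta,t}z_{\theta,t}$.

**Theorem 3.1.** *With probability at least $1-\delta$, Algorithm 1 is $\varepsilon$-threshold multicalibrated for every $g\in\mathcal F\cup\{1\}$, where*
$$\varepsilon=2\sqrt{\frac{R+\ln(4T/\delta)}{T}}.$$

*Proof.* The total wealth $W=\sum_\theta W_\theta$ changes by $\Phi(p_t)(y_t-p_t)$ in round $t$. In the first two cases of step 2, this is nonpositive. In the third, its expectation is $\mathbb E[\Phi(p_t)(p-p_t)]\le W/(2T)$, because $|\Phi|\le W/2$.

So the final wealth has expectation at most $(T+1)e^{1/2}\le4T$. By Markov's inequality, with probability at least $1-\delta$ every final $W_\theta$ satisfies $\ln W_\theta\le\Lambda:=\ln(4T/\delta)$.

Fix $\theta$ and drop it from the notation. Since $\ln(1+v)\ge v-v^2$ for $|v|\le\frac12$, and $|z_t|\le1$,
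$$\sum_t(u_tz_t-u_t^2)\le\Lambda.$$
For $0<\eta\le\frac12$, the oracle's guarantee against $\frac12\pm\eta g$ reads
$$\sum_t(u_t^2-u_tz_t)\le\sum_t\big(\eta^2g(x_t)^2\mp\eta\, g(x_t)z_t\big)+R.$$
Together these give $|\sum_tg(x_t)z_t|\le\eta T+(R+\Lambda)/\eta$. Take $\eta=\varepsilon/2$. If $\varepsilon>1$, the claim is trivial. ∎

## 4 Threshold Multicalibration to Omniprediction for Every Loss

For $w:\mathcal P\to\mathbb R$, let $\|w\|_V$ be $\max|w|$ plus the total variation of $w$. This norm is submultiplicative. It is at most 3 for a monotone function with values in $[-1,1]$. Writing $w$ as a combination of thresholds shows that $\varepsilon$-threshold multicalibration for $g$ implies
$$\Big|\sum_tw(p_t)g(x_t)(y_t-p_t)\Big|\le\|w\|_V\,\varepsilon T.\tag{2}$$

For any loss, $p\mapsto\Delta\ell(k^\ell(p))$ is nonincreasing. To see this, add $\ell_p(k^\ell(p))\le\ell_p(k^\ell(q))$ to the same inequality with $p$ and $q$ exchanged. For convex losses, the tangent lines at $k^\ell(p)$ also have bounded variation.

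**Lemma 4.1.** *For every $\ell\in\mathcal L$ there are $b,w:\mathcal P\to\mathbb R$ with $\|b\|_V+\|w\|_V\le27$ such that, for all $y,a,p$,*
$$\ell(y,a)\ge\breve H(p)+(y-p)\big(b(p)+w(p)a\big).$$

*Proof.* Since $\ell\ge\breve\ell$, we may assume $\ell$ is convex. Suppose first that $\ell(0,\cdot)$ and $\ell(1,\cdot)$ are differentiable and strictly convex, and write $k=k^\ell$.

Every $k(p)$ lies between $k(0)$ and $k(1)$. On that interval one of the two losses strictly increases and the other strictly decreases, so $\Delta\ell$ is strictly monotone there. As $\Delta\ell\circ k$ is monotone, so is $k$.

Optimality of $k(p)$ gives $\ell_p'(k(p))(a-k(p))\ge0$. Convexity and (1) then give
$$\ell(y,a)\ge H(p)+(y-p)\big[\Delta\ell(k(p))+\Delta\ell'(k(p))(a-k(p))\big].$$
Set $w=\Delta\ell'\circ k$ and $b=\Delta\ell\circ k-wk$. The function $w$ is a difference of two monotone functions bounded by 1, so $\|w\|_V\le6$. Hence $\|b\|_V\le3+18$.

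A general convex loss in $\mathcal L$ is a uniform limit of differentiable strictly convex ones, whose bounds and Lipschitz constants are at most $1+o(1)$. Since $\mathcal P$ is finite, a subsequence of the resulting pairs $(b,w)$ converges, and the inequality passes to the limit. ∎

**Theorem 4.1.** *Let $\varepsilon$ be as in Theorem 3.1. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Loss}_\ell\le\Gamma_\ell(\mathrm{OPT}_\ell+27\varepsilon)+3\varepsilon\qquad\text{for all }\ell\in\mathcal L.$$

*Proof.* Apply Lemma 4.1 at $(y_t,f(x_t),p_t)$, sum over $t$, and use (2) for $1$ and for $f$. Taking the infimum over $f$ gives
$$\frac1T\sum_t\breve H(p_t)\le\mathrm{OPT}_\ell+27\varepsilon.$$
By (1), and by (2) with the monotone weight $\Delta\ell\circ k^\ell$,
$$\mathrm{Loss}_\ell\le\frac1T\sum_tH(p_t)+3\varepsilon.$$
Now use the empirical distribution of the $p_t$ in the definition of $\Gamma_\ell$. ∎

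**Corollary 4.1.** *With probability at least $1-\delta$, the total regret is at most $60\sqrt{T(R+\ln(4T/\delta))}$ for every convexifiable $\ell\in\mathcal L$.*

For features in $[-1,1]^d$ and $B\ge1$, let $\mathrm{Lin}_B$ consist of the predictors $\langle w,\cdot\rangle$ with $\|w\|_1\le B$ whose values on $x_1,\dots,x_T$ lie in $[-1,1]$.

**Corollary 4.2.** *A forecaster running in time $\mathrm{poly}(d,T)$ satisfies Theorem 4.1 for $\mathrm{Lin}_B$ with $\varepsilon=O\big(B\sqrt{\log(2dT/\delta)/T}\big)$.*

*Proof.* Apply Theorem 3.1 to the $d$ coordinate functions. Its proof uses only the $2d+2$ comparators $\frac12\pm\eta g$, so Fact 2.1 gives $R=2\ln(2d+2)$. By linearity, the error for $\langle w,\cdot\rangle$ is at most $B$ times larger. The proof of Theorem 4.1 now applies. ∎

## 5 Tightness of Our Results: Matching Lower Bounds for Every Loss

Fix $\ell\in\mathcal L$ and $c\ge\min\ell$. Constants in this section may depend on both.

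**Definition 5.1.** A sequence of random instances is *$c$-hard* for a learner if $\mathrm{OPT}_\ell\le c+o(1)$ with probability $1-o(1)$, while the learner's expected average loss is at least $\Gamma_\ell(c)-o(1)$.

All our adversaries are oblivious. Computational assumptions are against polynomial-size circuits. Reductions may therefore hardwire real constants to polynomially many bits, as well as a table of $\ell$ to inverse-polynomial accuracy.

### 5.1 Gap Distributions

**Lemma 5.1.** *There is a finitely supported law of a type $i\in\{1,2,3\}$, a label $y$ and an action $a$, with the following properties.*

1. *Given $i$, the label is $\mathrm{Ber}(q_i)$, and $\mathbb E\,H(q_i)=\Gamma_\ell(c)$.*
2. *Given $(i,y)$, the action has a law $\nu_{i,y}$ on at most two points, whose mean $m_i$ does not depend on $y$.*
3. *$\mathbb E\,\ell(y,a)\le c$.*

*Proof.* By Carathéodory's theorem in the plane, the maximum defining $\Gamma_\ell(c)$ is attained by a law on three values $q_i$. Let $m_i$ minimize $\breve\ell_{q_i}$, and let $\nu_{i,y}$ attain $\breve\ell(y,m_i)$. Then $\mathbb E\,\ell(y,a)=\mathbb E\,\breve H(q_i)\le c$. ∎

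Call an experiment *blind* if the pairs $(i_t,y_t)$ are i.i.d. from this law, and the learner's action in round $t$ depends only on earlier pairs, on $i_t$, and on independent randomness. Conditioning on $i_t$ shows that the expected average loss in a blind experiment is at least $\Gamma_\ell(c)$.

Each proof below builds a benchmark that plays the action $a$ of Lemma 5.1, in an experiment that the learner cannot tell from a blind one.

### 5.2 A Lower Bound for Black-Box Reductions

Here the learner is computationally unbounded and knows the distribution of the instance, but accesses $\mathcal F$ only through oracles. It may run, copy and rewind the online oracle on any examples. Each oracle round and each batch query counts as one call.

**Theorem 5.1.** *For all $T\ge2$ and $\lambda\ge1$ there is a random instance, with an exact batch oracle and an online oracle, such that:*

1. *the online oracle has regret $O(\lambda\log(NT))$ on every sequence of any length $N$;*
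2. *$\mathrm{OPT}_\ell\le c+o(1)$ with probability $1-o(1)$ as $T\to\infty$;*
3. *every learner making at most $Q$ calls has expected average loss at least $\Gamma_\ell(c)-54\,QT^2e^{-\lambda}$.*

*With $\lambda=\ln^2T$, the instances are $c$-hard for every learner making polynomially many calls.*

The key lemma says that, on a fixed dataset, random noise fits no better than a constant with a few exceptions.

**Lemma 5.2.** *Let $0<\rho\le1$. Let $\xi_1,\dots,\xi_T$ be independent and mean zero. Suppose each is supported in an interval of length 2 and never satisfies $0<|\xi_x|<\rho$. Put $k=\lceil32\lambda/\rho^3\rceil$, and fix weights $n_x\ge0$ and targets $z_x\in\mathbb R$.*

*With probability at least $1-18T^2e^{-\lambda}$, for all $b,\alpha\in\mathbb R$ there is a function $g$, equal to $b$ outside at most $k$ points, with*
$$\sum_xn_x(z_x-g(x))^2\le\sum_xn_x(z_x-b-\alpha\xi_x)^2.$$

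*Proof.* We may assume $T>k$ and $\alpha\ne0$. Condition on the set $A=\{x:\xi_x\neq0\}$. The $\xi_x$ remain independent and mean zero. For $x\in A$ we have $\rho\le|\xi_x|\le2$, so each sign has probability at least $\rho/4$.

Let $D_x=z_x-b$. Let $K$ contain the $k$ indices with the largest values of $n_xD_x^2$, breaking ties by index, and let $\gamma$ be the smallest of these values. Put $g=z$ on $K$ and $g=b$ elsewhere. The right side of the claim minus the left side is
$$\sum_{x\in K}n_x(D_x-\alpha\xi_x)^2+\sum_{x\in A\setminus K}\big(\alpha^2n_x\xi_x^2-2\alpha n_xD_x\xi_x\big).\tag{3}$$

As $b$ varies, $K$ and the signs of the $D_x$ change at no more than $T^2$ points. So there are at most $3T^2$ patterns. Fix one.

*First sum.* Fix the sign of $\alpha$. By a Chernoff bound, except with probability $e^{-k\rho/32}\le e^{-\lambda}$, at least $k\rho/8$ indices in $K$ satisfy $\alpha\xi_xD_x\le0$. Each contributes at least $\gamma$. So the first sum is at least $\gamma k\rho/8\ge4\lambda\gamma/\rho^2$.

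*Second sum.* The vector $v=(n_xD_x)_{x\in A\setminus K}$ stays in a fixed subspace of dimension at most two as $b$ varies within the pattern. Apply Hoeffding's inequality to an orthonormal basis of this subspace. Except with probability $4e^{-\lambda}$, every such $v$ satisfies $|\langle v,\xi\rangle|\le2\sqrt\lambda\,\|v\|$.

Let $n=\sum_{x\in A\setminus K}n_x$. Then $\|v\|^2\le\gamma n$, so the second sum is at least
$$\alpha^2\rho^2n-4|\alpha|\sqrt{\lambda\gamma n}\ge-4\lambda\gamma/\rho^2.$$

Thus (3) is nonnegative. The failure probability is at most $6e^{-\lambda}$ per pattern. ∎

*Proof of Theorem 5.1.* Let $\mathcal X=\{1,2,3\}\times[T]$. Independently for each $x=(i,t)$, draw $y(x)\sim\mathrm{Ber}(q_i)$ and $f(x)\sim\nu_{i,y(x)}$. Draw i.i.d. types $i_t$, and present $x_t=(i_t,t)$ with label $y(x_t)$.

Let $\mathcal S$ be the set of real functions on $\mathcal X$ that, on each type, are constant outside at most $k$ points. Here $k$ comes from Lemma 5.2, with $\rho\le1$ a lower bound on the nonzero values of $|a-m_i|$. Let $\mathcal F$ consist of $f$ and the $[-1,1]$-valued members of $\mathcal S$. Its affine images are those of $f$ together with $\mathcal S$. Item 2 follows from the law of large numbers.

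Say that a dataset *exposes* $f$ if some affine image of $f$ fits it strictly better than every member of $\mathcal S$. Condition on all types and labels, and merge repeated points into weighted means. Apply Lemma 5.2 to $\xi=f-m_i$ on each type. This shows that a fixed dataset exposes $f$ with probability at most $54T^2e^{-\lambda}$.

The batch oracle returns a canonical minimizer in $\mathcal S$ unless the dataset exposes $f$. In that case it returns a true minimizer. It is therefore exact.

For the online oracle, note that the $[0,1]$-valued members of $\mathcal S$ have a uniform $1/N$-net of log-size $O(k\log(NT))$. Run exponential weights over the union of these nets, with prior mass proportional to $N^{-2}$ on the $N$th. This gives an algorithm $\mathcal A_0$, independent of $f$, with regret $O(k\log(NT))$ to $\mathcal S$. Adding nets for the $[0,1]$-valued affine images of $f$ gives an algorithm $\mathcal A_1$ with the same bound for all comparators.

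The oracle follows $\mathcal A_0$ until its history first exposes $f$, and then starts $\mathcal A_1$ afresh. Before the exposing round, competing with $\mathcal S$ suffices. The exposing round costs at most 1. This proves item 1.

Finally, run the learner against the oracles that always answer as if $f$ were unexposed. This experiment is blind, and its queries are independent of $f$ given the types and labels. Each call creates at most one new dataset. The real experiment agrees with this one unless one of these datasets exposes $f$. A union bound proves item 3. ∎

### 5.3 A Lower Bound for All Polynomial-Time Algorithms

Now the learner knows $\mathcal F$ and the code of its regression algorithm. We assume LWE with subexponential modulus-to-noise ratio. We use it only through pseudorandom functions (PRFs) and the following primitive.

**Fact 5.1** (Lockable obfuscation [GKW17, WZ17]; perfect correctness [GKVW20]). *Under LWE there is a polynomial-time algorithm that takes a circuit $G$ with $\lambda$-bit outputs, a lock $\kappa\in\{0,1\}^\lambda$ and a message, and outputs a program. On input $u$, the program returns the message if $G(u)=\kappa$, and $\perp$ otherwise. For any polynomial-size $G$ and message, and an independent uniform $\kappa$, the program is computationally indistinguishable from the output of an efficient simulator that knows only their sizes.*

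**Fact 5.2** (List decoding [STV01]). *For each $\zeta>0$ there is an efficiently computable code $C:\{0,1\}^\lambda\to\{\pm1\}^L$ with $L=\mathrm{poly}(\lambda/\zeta)$ such that, given $u\in\{\pm1\}^L$, all $\kappa$ with $\langle C(\kappa),u\rangle\ge\zeta L$ can be listed in time $\mathrm{poly}(\lambda/\zeta)$.*

We need to decode from real vectors.

**Lemma 5.3.** *Take $\zeta=\theta^2/4$. Given a nonzero $v\in\mathbb R^L$, one can compute in polynomial time a list containing every $\kappa$ with $|\langle C(\kappa),v\rangle|\ge\theta\sqrt L\,\|v\|$.*

*Proof.* Try both $v$ and $-v$, scaled to norm $\sqrt L$. Clipping the entries to $[-2/\theta,2/\theta]$ changes the inner product by at most $\frac\theta2\sum_jv_j^2=\theta L/2$. Multiplying the clipped vector by $\theta/2$ gives $u\in[-1,1]^L$ with $\langle C(\kappa),u\rangle\ge\zeta L$. This $u$ is the average of the words $\mathrm{sign}(u-r\mathbf 1)$ over uniform $r\in[-1,1]$. There are at most $L+1$ such words, and we decode each. ∎

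**Theorem 5.2.** *Assume LWE, and fix an integer $b\ge1$. There are classes $\mathcal F_\lambda$ of $2^{\mathrm{poly}(\lambda)}$ efficiently computable functions on $\mathrm{poly}(\lambda)$-bit inputs such that:*

1. *for every horizon $N$, a $\mathrm{poly}(\lambda,N)$-time online oracle has regret $O(\lambda^{-b}N)+\mathrm{poly}(\lambda)\sqrt N$ on every sequence;*
2. *for every polynomial horizon $T(\lambda)\ge\lambda$, there are instances that are $c$-hard for all polynomial-time learners.*

By item 1, Theorem 4.1 applies with $\varepsilon=o(1)$ at all large polynomial horizons. So $\Gamma_\ell(c)$ is the exact threshold for these classes.

*Proof.* Set
$$\gamma=\lambda^{-b},\qquad J=\lambda^3,\qquad M=J/\gamma^2,\qquad \theta=\frac{\gamma}{J\sqrt{\lambda M}},\qquad h=\frac2{\sqrt\lambda}.$$
Take $C$ and $L$ from Lemma 5.3, and let $\Omega=\{1,2,3\}\times[2^\lambda]$.

**The benchmark.** A key consists of four independent parts:

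- a PRF key, defining labels $y(\omega)$ for $\omega=(i,t)\in\Omega$ that look like independent $\mathrm{Ber}(q_i)$ bits;
- independent random functions $\sigma_1,\dots,\sigma_J:\Omega\to\{\pm1\}^L$, each $L$-wise independent with uniform values;
- independent uniform locks $\kappa_1,\dots,\kappa_J$;
- coins for the obfuscator.

For $\omega=(i,t)$, let $a_-\le a_+$ be the support points of $\nu_{i,y(\omega)}$. Define a stopped walk by $f_0(\omega)=m_i$ and
$$\psi_j(\omega)=\mathbf 1\big[a_-+h<f_{j-1}(\omega)<a_+-h\big]\,\sigma_j(\omega),\qquad f_j(\omega)=f_{j-1}(\omega)+\frac{\langle\psi_j(\omega),C(\kappa_j)\rangle}{\lambda\sqrt L}.$$
The feature map $\psi_j$ does not depend on $\kappa_j,\dots,\kappa_J$.

Let $G_j$ be the circuit that takes at most $L$ pairs $(\omega,z)$ and an index. It computes $v=\sum z\,\psi_j(\omega)$, runs the decoder of Lemma 5.3 on $v$, and outputs the list entry with that index, or zero if there is none. Let $\Pi_j$ be the obfuscation of $G_j$ with lock $\kappa_j$, whose message is a circuit for $\psi_j$. Write $\Pi^*=(\Pi_1,\dots,\Pi_J)$.

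Inputs have the form $x=(\Pi,\omega)$. Define $f(\Pi,\omega)=f_J(\omega)$ if $\Pi=\Pi^*$, and $f(\Pi,\omega)=0$ otherwise.

Call a key *good* if, for every $j$:

- (a) $|\langle\sigma_j(\omega),C(\kappa_j)\rangle|\le2\sqrt{\lambda L}$ for all $\omega$;
- (b) the values of $\sigma_j$ at any $L$ distinct points form a matrix of operator norm at most $3C_0\sqrt{\lambda L}$.

A key is good with probability $1-e^{-\Theta(\lambda)}$ or better. For (a), use Hoeffding's inequality and a union bound. For (b), use Fact 2.2 with $u=\sqrt{2\lambda L}$ and a union bound over at most $(3\cdot2^\lambda)^L$ sets.

By (a), each step of the walk has size at most $h$, so the walk stays in $[a_-,a_+]$. Let $\mathcal F_\lambda$ consist of the functions $f$ given by good keys.

The hard instance draws a key and i.i.d. types $i_t$. It presents $x_t=(\Pi^*,(i_t,t))$ with label $y(i_t,t)$.

**The benchmark has small loss.** Fix the PRF key, the locks and $\omega$. Over the choice of the $\sigma_j$, the walk is a martingale, and each step taken before it stops has variance $\lambda^{-2}$. It lies in $[a_-,a_+]$ except on an exponentially unlikely event, where it is polynomially bounded. Hence $\mathbb E(f_J-m_i)^2\le4+o(1)$.

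The probability that the walk has not stopped after $J$ steps is therefore at most $(4+o(1))\lambda^2/J=o(1)$. So $f_J(\omega)$ has mean $m_i$ and is within $h$ of $\{a_-,a_+\}$ with probability $1-o(1)$. Its law thus converges to $\nu_{i,y(\omega)}$.

The values $f_J(\omega)$ at distinct points are pairwise independent. By PRF security, the empirical law of $(i_t,y_t)$ converges in probability to that of Lemma 5.1. Chebyshev's inequality now gives $\mathrm{OPT}_\ell\le c+o(1)$ with probability $1-o(1)$.

**Efficient learners have large loss.** Replace $\Pi_J,\Pi_{J-1},\dots,\Pi_1$ by simulated programs, in this order. When we reach $\Pi_j$, the lock $\kappa_j$ is independent of $G_j$, its message, the earlier programs and all labels. By Fact 5.1, each replacement changes the learner's expected loss negligibly.

The PRF key is then used only for the labels, so we may replace the PRF by a random function. The resulting experiment is blind. This proves item 2.

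**The regression algorithm.** Consider any sequence of at most $N$ examples with labels $r_t\in[0,1]$. Write $\hat r_t$ for the prediction and $z_t=r_t-\hat r_t$ for the residual.

For each string $\Pi$, split the rounds that carry $\Pi$ into consecutive blocks of $L$ rounds. A round is *heavy* if its $\omega$ has already appeared $M$ times in its block, and *light* otherwise.

At the end of a block, run each of the $J$ programs in $\Pi$ on the pairs $(\omega_t,z_t)$ from the block's light rounds, with every index. If program $j$ returns a message, call it *open*, and interpret the message as a map $\psi_j:\Omega\to\{0,\pm1\}^L$. Rounding the $z_t$ to $\lambda$ bits here adds an exponentially small error per round, which we suppress.

Form a feature vector $\Psi_t$, using separate coordinates for different strings $\Pi$:

- every round has a shared constant coordinate equal to 1;
- a light round has an indicator of its type, and the vector $\psi_j(\omega_t)/\sqrt L$ for each open $j$;
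- a heavy round has an indicator of the pair (block, $\omega_t$).

Thus $\|\Psi_t\|^2\le J+2$. Predict $\langle w_t,\Psi_t\rangle$ clipped to $[0,1]$, where $w_1=0$ and $w_{t+1}=w_t+\eta z_t\Psi_t$.

**Its regret.** Fix a comparator $g=\beta+\alpha f$ given by a good key. Define $w^*$ to have weight $\beta$ on the constant. On the coordinates of $\Pi^*$, give it weight $\alpha m_i$ on type $i$, weights $\alpha C(\kappa_j)/\lambda$ on the $j$th feature map, and weight $\alpha f_J(\omega)$ on each heavy pair that occurs. All other weights are zero.

At most $N/M$ heavy pairs occur, so $\|w^*\|^2\le4+JL+N/M$. Clipping gives $z_t(\langle w_t,\Psi_t\rangle-\hat r_t)\le0$. By convexity, half the regret is at most
$$\sum_tz_t\big(g(x_t)-\hat r_t\big)\le\sum_tz_t\langle w^*-w_t,\Psi_t\rangle+\sum_tz_t\big(g(x_t)-\langle w^*,\Psi_t\rangle\big).$$

The gradient descent bound makes the first sum at most $\|w^*\|^2/(2\eta)+\eta(J+2)N/2$. With $\eta$ tuned to our bound on $\|w^*\|$, this is at most
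$$\sqrt{(J+2)N(4+JL+N/M)}=O(\gamma N)+\mathrm{poly}(\lambda)\sqrt N.$$

Only light rounds carrying $\Pi^*$ contribute to the second sum. For each block and each $j$ that is closed during it, the contribution is
$$\frac{\alpha\,\langle v,C(\kappa_j)\rangle}{\lambda\sqrt L},\qquad v=\sum_{t\text{ light}}z_t\psi_j(\omega_t).$$
After merging repeated points, the coefficients in $v$ are at most $M$ in absolute value, and their absolute values sum to at most $L$. By (b),
$$\|v\|\le3C_0\sqrt{\lambda L}\cdot\sqrt{ML}.$$

Suppose the block is complete and $j$ is still closed after it. Then $\kappa_j$ was not listed. By Lemma 5.3, the contribution is at most $\theta\|v\|/\lambda=O(\gamma L/J)$.

For each $j$, at most two other blocks contribute: the one that opens it, and the last incomplete one. By (a), each contributes at most $hL$. Summing over $j$ and over blocks gives $O(\gamma N+JL)$. This proves item 1. ∎

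### 5.4 A Lower Bound for Linear Predictors

The same curve governs a standard class. We use the $k$-part bipartite planted clique conjecture of Brennan and Bresler [BB20].

**Assumption 5.1** (Partite planted biclique). Consider a $T\times d$ matrix of independent uniform bits, whose rows are split into $s$ known blocks of equal size. In the *planted* version, we choose one uniformly random row from each block and a uniformly random set $S$ of $k$ columns, and set their intersection to 1. If $T$ and $d$ are polynomially related, $s=o(\sqrt T)$ and $k=o(\sqrt d)$, then every efficient test distinguishes the two versions with advantage $o(1)$.

**Theorem 5.3.** *Under Assumption 5.1, for every $\gamma>0$ there are instances for $\mathrm{Lin}_B$, with $T\to\infty$, $B=T^{1/4+\gamma}$ and dimension $\mathrm{poly}(T)$, that are $c$-hard for all polynomial-time learners.*

The same instances are hard for every larger $B$.

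*Proof.* Let $s\to\infty$, and set $n=\lceil s^{1+\gamma}\rceil$, $T=sn$, $k=\lceil n^{1+\gamma}\rceil$ and $d=k^3$. These parameters satisfy Assumption 5.1. We turn its matrix into a learning instance.

*Step 1: Gaussian entries.* Let $\mu=1/\ln T$, and let $\phi$ be the standard normal density. Replace each 1 by a sample from $N(\mu,1)$. Replace each 0 by a sample from the density proportional to $(2\phi(z)-\phi(z-\mu))_+$, using rejection sampling.

The function $2\phi(z)-\phi(z-\mu)$ is negative only when $z>(\ln2)/\mu$, so its negative part has mass $T^{-\omega(1)}$. Thus, up to total variation $o(1)$, the new matrix $Z$ is a standard Gaussian matrix $G$ in the null case. In the planted case it is $G+\mu\mathbf 1_U\mathbf 1_S^\top$, where $U$ is the set of chosen rows.

*Step 2: Mixing rows.* Draw i.i.d. pairs $(i_t,y_t)$ from Lemma 5.1. For rows $t,u$ in the same block, independently draw $a_{t,u}\sim\nu_{i_t,y_t}$. Let $A$ be the block-diagonal matrix with entries
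$$A_{t,u}=\frac{a_{t,u}-m_{i_t}}{2C_0\sqrt n}.$$
These entries have mean zero *conditional on the types and labels*, by property 2 of Lemma 5.1. By Fact 2.2, $\|A\|\le1$ except with probability $2se^{-n}$. On that exceptional event, reset $A$ to zero.

With a fresh standard Gaussian matrix $G'$, put
$$X=AZ+(I-AA^\top)^{1/2}G'.$$
Present $x_t=(m_{i_t},X_{t,\cdot}/\ln T)$, clipped to $[-1,1]^{d+1}$, with label $y_t$. With probability $1-o(1)$, no entry is clipped.

For every fixed $A$, the matrix $G''=AG+(I-AA^\top)^{1/2}G'$ is standard Gaussian. It is therefore independent of $A$, the types and the labels.

*Null case.* Here $X=G''$, so the experiment is blind.

*Planted case.* Let $a_t=a_{t,u}$, where $u$ is the chosen row in the block of $t$. The triples $(i_t,y_t,a_t)$ are i.i.d. from Lemma 5.1. With $\tau=\mu/(2C_0\sqrt n)$, and outside the exceptional event,
$$X_{t,j}=G''_{t,j}+\tau(a_t-m_{i_t})\mathbf 1[j\in S].$$
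Take $w=\big(1,\frac{\ln T}{k\tau}\mathbf 1_S\big)$. Before clipping, $\langle w,x_t\rangle-a_t$ is a centered Gaussian of variance $1/(k\tau^2)=O(n^{-\gamma}\ln^2T)$. With probability $1-o(1)$, it is $o(1)$ in all rounds at once. Also,
$$\|w\|_1=O(\sqrt n\ln^2T)\le T^{1/4+\gamma}$$
for large $T$. Shrinking $w$ by a factor $1-o(1)$ keeps its predictions in $[-1,1]$. Hence $\mathrm{OPT}_\ell\le c+o(1)$ with probability $1-o(1)$.

Finally, consider the test that runs the learner and accepts with probability equal to its average loss. By Assumption 5.1, the expected losses in the two cases differ by $o(1)$. So the expected loss in the planted case is at least $\Gamma_\ell(c)-o(1)$. ∎

**Remark 5.1.** This barrier is computational. Sampling $m$ signed coordinates according to $|w|$ approximates $\langle w,\cdot\rangle$ to average error $B/\sqrt m$ on any sequence. Exponential weights over all such clipped predictors has average regret $O\big(B/\sqrt m+\sqrt{m\log d/T}\big)$ for any fixed $\ell\in\mathcal L$. For suitable $m$, this is $o(1)$ once $T\gg B^2\log d$.

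**Corollary 5.1** (Dichotomy). *In each of the three models above, a loss $\ell\in\mathcal L$ admits efficient vanishing average regret on all instances if and only if it is convexifiable. One forecaster serves all convexifiable losses.*

*Proof.* If $\ell$ is convexifiable, use Corollary 4.1 or 4.2. Otherwise, apply the relevant lower bound at a value $c$ with $\Gamma_\ell(c)>c$. ∎

## 6 An Extension: Many Outcomes, Vector Actions and Stronger Oracles

Let the outcome $y$ be one of $K$ standard basis vectors. Let the action set $\mathcal A\subseteq[-1,1]^r$ be compact, and let $\ell$ be continuous. Here $K$ and $r$ are fixed. Define $\breve\ell$ on the convex hull of $\mathcal A$ by minimizing over laws on $\mathcal A$ with a given mean. Define $H$, $\breve H$ and $\Gamma_\ell$ as before, with $p$ in the simplex. The online oracle is now for the coordinates of the functions in $\mathcal F$.

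**Theorem 6.1.** *Given an oracle with regret $R=o(T)$, one efficient forecaster satisfies, with probability $1-o(1)$,*
$$\mathrm{Loss}_\ell\le\Gamma_\ell(\mathrm{OPT}_\ell+o(1))+o(1)$$
*for every continuous $\ell$, where the error terms may depend on $\ell$. Conversely, for every $\ell$ and $c\ge\min\ell$, there are instances with an oracle of polylogarithmic regret that are $c$-hard for every learner making polynomially many calls.*

*Proof.* Let $\mathcal P$ be the grid of simplex points with denominator $m$. Keep one wealth $W_j$ for each outcome $j$. Keep one oracle copy for each pair $(j,p)$, and update it only when $p_t=p$, with label $(1+y_{t,j}-p_j)/2$. In each round, $W_j$ places the bet of copy $(j,p_t)$.

Against any known distribution of $y_t$, a nearby grid point makes the expected increase in total wealth at most $W/(2m)$. By the minimax theorem, a linear program finds a distribution over $\mathcal P$ with this guarantee for every $y_t$.

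Now repeat the proof of Theorem 3.1, summing over the copies. Let $g$ range over the constant $1$ and the coordinates of functions in $\mathcal F$. With probability at least $1-1/T$, for every $j$,
$$\frac1T\sum_{p\in\mathcal P}\sup_g\Big|\sum_{t:p_t=p}g(x_t)(y_{t,j}-p_j)\Big|\le\eta+\frac{|\mathcal P|R+T/(2m)+\ln(KT)}{\eta T}.\tag{4}$$
This is $o(1)$ if $m\to\infty$ and $\eta\to0$ slowly enough. Taking $g=1$ gives $\mathrm{Loss}_\ell\le\frac1T\sum_tH(p_t)+o(1)$.

Write $a_0=1$. We claim that for each $\zeta>0$ there is a $C$ such that, for every $p$ and every law of $(y,a)$,
$$\mathbb E\,\ell(y,a)\ge\breve H(p)-\zeta-C\max_{0\le i\le r,\ j}\big|\mathbb E[a_i(y_j-p_j)]\big|.$$
Otherwise, take counterexamples with $C\to\infty$ and pass to a weak limit. In the limit, $\mathbb E\,y=p$, and $a$ has the same mean given each outcome of positive probability. Its expected loss is then at least $\breve H(p)$, a contradiction.

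Apply the claim to the empirical law on each level set and use (4). This gives $\frac1T\sum_t\breve H(p_t)\le\mathrm{OPT}_\ell+o(1)$, and the upper bound follows.

For the converse, Lemma 5.1 holds with finitely supported $\nu_{i,y}$, by Carathéodory's theorem. Repeat the proof of Theorem 5.1 with $\mathcal F=\{f\}$ and an online oracle for $\mathcal S$ and the $r$ coordinates of $f$. Lemma 5.2 applies to each coordinate, so the failure probability grows by a factor of $r$. ∎

**Remark 6.1.** Theorem 6.1 also gives the exact value of extra oracles. Suppose we can regress on $f,\tau_2\circ f,\dots,\tau_r\circ f$, for continuous $\tau_i:[-1,1]\to[-1,1]$. Take $\mathcal A$ to be the curve $\{(a,\tau_2(a),\dots,\tau_r(a))\}$.

No finite list of transformations suffices for all Lipschitz losses. Choose a Lipschitz $\psi:[-1,1]\to[0,1]$ outside the span of $1,a,\tau_2,\dots,\tau_r$. Then there are two laws that agree on the means of these functions but not on the mean of $\psi$. So the loss $|y-\psi(a)|$ has $\breve H(\frac12)<\frac12=H(\frac12)$.

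## 7 Discussion and Conclusion

If all we know about a class is that regression over it is easy, then one multicalibrated forecast already gives every decision maker the best guarantee that efficient computation allows. The losses with no regret are exactly the convexifiable ones, and $\Gamma_\ell$ is the exact price for the rest.

This optimality is worst-case over classes, or holds within a range of horizons for $\mathrm{Lin}_B$. Particular classes can be easier. Three questions remain. Can the inverse-polynomial term $\lambda^{-b}N$ be removed from Theorem 5.2? Does Theorem 5.3 follow from the ordinary planted clique conjecture? And what is the optimal curve for $\mathrm{Lin}_B$ when $T$ exceeds $B^4$, where regression on quadratic features becomes affordable?
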